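# A Short Convergence Proof for Trust-Region Interior-Point SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Heinkenschloss, and Vicente proved that their trust-region interior-point SQP algorithms satisfy the first-order optimality conditions in the limit along a subsequence. A short, self-contained proof of this theorem is given, for both the decoupled and the coupled trust region. The assumptions are the original ones: smooth and bounded problem data, a boundedly invertible state Jacobian, and bounded controls, scalings, multiplier estimates, and Hessian approximations. A single induction controls the penalty parameter and the trust radius together. The multiplier computed for a rejected step is understood to be discarded with that step, and an example shows that the theorem is false otherwise.

**Keywords.** nonlinear programming, SQP, trust-region methods, affine scaling, penalty parameter, global convergence.

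**AMS subject classifications.** 49M37, 90C30, 90C55

## 1. Introduction.

This paper concerns the nonlinear program

$$
\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad a\le u\le b. \tag{1}
$$

Here $x=(y,u)\in\mathbb R^m\times\mathbb R^{n-m}$, the map $C$ takes values in $\mathbb R^m$, and the bounds may be infinite. In discretized optimal control, $y$ is the state and $u$ is the control.

Dennis, Heinkenschloss, and Vicente [3] solve (1) by combining composite-step trust-region SQP with the affine scaling of Coleman and Li [1]. Their main result [3, Theorem 6.2] says that, under the assumptions A.1–A.7 listed below, the scaled reduced gradient and the constraint residual tend to zero along a subsequence. After six preparatory lemmas, their proof invokes six further lemmas and three theorems of Dennis, El-Alem, and Maciel [2]. That theory also underlies the later inexact analysis of Heinkenschloss and Vicente [6]. Gomes, Maciel, and Martínez [5] analyze a related method with a different, nonmonotone penalty update. We know of no earlier proof of the theorem of [3] that avoids the chain of results in [2].

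The difficulty is a circular dependence. A small trust radius permits a large penalty parameter, and a large penalty parameter can force the radius to be small. We break the circle by fixing a threshold $\tau$ in advance. Suppose that the iterates stay away from stationarity. As long as the radius has been at least $\tau$ at all nearly feasible iterates, the penalty parameter is $O(1/\tau)$. A rejection that pushed the radius below $\tau$ at such an iterate would then have a model error of $O(\tau^2)$, against a predicted decrease of at least a fixed multiple of $\tau$. For small $\tau$ this cannot happen.

The estimates that feed this induction have known antecedents. The model error bound follows El-Alem [4]. The lower bound on the radius in terms of the constraint residual, and the observation that the penalty parameter does not grow at nearly feasible nonstationary iterates, come from the analysis in [2], [4]. Comparison with a steepest-descent step goes back to Powell [7], and its scaled form is that of [1], [3]. Our contribution is the induction, and the reduction of its input to three elementary lemmas. Everything is proved here, and the only outside result used is Taylor's theorem.

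Norms are Euclidean, and $J$ is the Jacobian of $C$. A subscript $k$ indicates evaluation at iteration $k$. We abbreviate $c_k=\|C_k\|$. Constants implied by $O(\cdot)$ depend only on the parameters of the algorithm and the bounds in the assumptions, and never on $k$.

Sections 2 and 3 recall the optimality measure and the algorithms. Section 4 contains the proof. Section 5 gives the example on multipliers, and Section 6 concludes.

## 2. Structure of the problem and first-order conditions.

Write $J=(C_y\;\;C_u)$, with $C_y$ nonsingular, and set

$$
W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I_{n-m}\end{pmatrix},\qquad g(x)=W(x)^T\nabla f(x).
$$

Then $JW=0$, and $g$ is the reduced gradient. For $z\in\mathbb R^{n-m}$, let $D(u,z)$ be the diagonal matrix with

$$
D(u,z)_{ii}=\begin{cases} b_i-u_i&\text{if } z_i<0 \text{ and } b_i<+\infty,\\ u_i-a_i&\text{if } z_i\ge0 \text{ and } a_i>-\infty,\\ 1&\text{otherwise.}\end{cases} \tag{2}
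$$

A point with $a\le u\le b$ is a Karush–Kuhn–Tucker point of (1) exactly when $C(x)=0$ and $D(u,g(x))g(x)=0$. Accordingly, the optimality measure at iteration $k$ is

$$
\chi_k=\|D_kg_k\|+c_k,\qquad D_k=D(u_k,g_k).
$$

## 3. The algorithms and general assumptions.

The material of this section is from [3]. At iteration $k$ we have a point $x_k$ with $a<u_k<b$, a multiplier $\lambda_k$, a radius $\delta_k>0$, and a symmetric matrix $H_k$. With $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, the quadratic model is

$$
q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks .
$$

A reduced Hessian approximation $\widehat H_k$ corresponds to $H_k=\operatorname{diag}(0,\widehat H_k)$. The trial step has the form $s_k=s_k^{\mathsf n}+W_kv_k$.

### 3.1. The quasi-normal component.

The vector $s_k^{\mathsf n}$ has zero $u$-component. For fixed positive constants $r,\kappa_1,\kappa_2,\kappa_3$, it satisfies

$$
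\|s_k^{\mathsf n}\|\le r\delta_k,\qquad \|s_k^{\mathsf n}\|\le\kappa_1c_k, \tag{3}
$$

$$
A_k:=c_k^2-\|C_k+J_ks_k^{\mathsf n}\|^2\ \ge\ \kappa_2c_k\min\{\kappa_3c_k,\,r\delta_k\}. \tag{4}
$$

Since $J_ks_k=J_ks_k^{\mathsf n}$, it follows that $\|C_k+J_ks_k\|\le c_k$.

### 3.2. The tangential component.

Put $\bar g_k=g_k+W_k^TH_ks_k^{\mathsf n}$ and $\bar D_k=D(u_k,\bar g_k)$. The model decrease produced by a tangential displacement $W_kv$ is

$$
T_k(v):=q_k(s_k^{\mathsf n})-q_k(s_k^{\mathsf n}+W_kv)=-\bar g_k^Tv-\tfrac12v^TW_k^TH_kW_kv. \tag{5}
$$

Given a nonsingular matrix $S_k$, step length is measured in one of two ways:

$$
N_k(v)=\begin{cases}\max\{\|s_k^{\mathsf n}\|/r,\ \|S_k^{-1}v\|\}&\text{(decoupled approach)},\\[3pt]
\big(\|(s_k^{\mathsf n}+W_kv)_y\|^2+\|S_k^{-1}v\|^2\big)^{1/2}&\text{(coupled approach, with } r<1).\end{cases}
$$

Let $\sigma_k\in[\sigma,1)$, where $\sigma\in(0,1)$ is fixed. We call $v$ *admissible* if

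$$
N_k(v)\le\delta_k\quad\text{and}\quad\sigma_k(a-u_k)\le v\le\sigma_k(b-u_k).
$$

The vector $v_k$ must be admissible and must achieve a fixed fraction $\beta>0$ of the Cauchy decrease:

$$
T_k(v_k)\ge\beta\,T_k(v)\quad\text{for every admissible multiple } v \text{ of } \bar D_k^2\bar g_k. \tag{6}
$$

### 3.3. Outline of the algorithms.

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$.

**ALGORITHM 3.1.** Choose $x_0$ with $a<u_0<b$, a multiplier $\lambda_0$, and parameters $\delta_0>0$, $\rho_{-1}\ge1$, $\mu>0$, $\epsilon_{tol}\ge0$, $\alpha_1,\eta_1\in(0,1)$, and $0<\delta_{min}\le\delta_{max}$. For $k=0,1,2,\dots$:

1. Stop if $\chi_k\le\epsilon_{tol}$.
2. Compute $s_k$ as above and a trial multiplier $\lambda_k^+$. Let
$$P_k=q_k(0)-q_k(s_k)-(\lambda_k^+-\lambda_k)^T(C_k+J_ks_k).$$
3. If $P_k+\frac12\rho_{k-1}A_k\ge0$, keep $\rho_k=\rho_{k-1}$. Otherwise raise the penalty parameter to $\rho_k=\mu-2P_k/A_k$.
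4. Let $pred_k=P_k+\rho_kA_k$ and $ared_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k)$.
5. If $ared_k/pred_k\ge\eta_1$, *accept*: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and choose $\delta_{k+1}$ with $\max\{\delta_{min},\delta_k\}\le\delta_{k+1}\le\delta_{max}$.
6. Otherwise *reject*: set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and $\delta_{k+1}=\alpha_1N_k(v_k)$.

This is Algorithm 5.1 of [3], with a zero tolerance allowed. The listing there does not spell out that a rejection also discards $\lambda_k^+$. Section 5 shows that it has to be read this way.

If $c_k>0$, then $A_k>0$ and $s_k^{\mathsf n}\neq0$. If $c_k=0$ and the algorithm has not stopped, then $s_k^{\mathsf n}=0$ and $\bar g_k=g_k\ne0$, so $P_k=T_k(v_k)>0$ by (6). Hence Step 3 never divides by zero, and $pred_k$ and $\delta_{k+1}$ are positive.

Step 3 shows that each raise adds more than $\mu$ to the penalty parameter, and that

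$$
\rho_k\ge1,\qquad pred_k\ge\tfrac12\rho_kA_k . \tag{7}
$$

All radii are at most $\Delta=\max\{\delta_0,\delta_{max}\}$, and a rejection gives $\delta_{k+1}\le\alpha_1\delta_k$.

The assumptions of [3], in force from now on, are the following.

- **A.1** An open convex set $\Omega$ contains all $x_k$ and $x_k+s_k$.
- **A.2** $f$ and $C$ are of class $C^2$ on $\Omega$.
- **A.3** $C_y$ is invertible throughout $\Omega$.
- **A.4** $f$, $C$, their first and second derivatives, and $C_y^{-1}$ are bounded on $\Omega$.
- **A.5** The matrices $H_k$ and the multiplier estimates $\lambda_k,\lambda_k^+$ are bounded.
- **A.6** The controls $u_k$ are bounded.
- **A.7** The matrices $S_k$ and $S_k^{-1}\bar D_k$ are bounded.

In particular $c_k$, $W_k$, and $\nabla_x\ell_k$ are bounded, and $D(u_k,z)$ is bounded uniformly in $k$ and $z$.

## 4. First-order convergence theory.

Throughout this section the algorithm is assumed to run forever. The first lemma records what a rejection implies.

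**LEMMA 4.1.** *There is a constant $K_1>0$ such that, whenever $s_k$ is rejected,*

$$
pred_k\le K_1\delta_{k+1}^2\,(1+\rho_kc_k+\rho_k\delta_{k+1}). \tag{8}
$$

*Proof.* Let $e=C(x_k+s_k)-C_k-J_ks_k$. The definitions give

$$
\begin{aligned}
pred_k-ared_k={}&f(x_k+s_k)-f_k-\nabla f_k^Ts_k-\tfrac12s_k^TH_ks_k+(\lambda_k^+)^Te\\
&+\rho_k\big(2(C_k+J_ks_k)^Te+\|e\|^2\big).
\end{aligned}
$$

By Taylor's theorem, $\|e\|$ and the first line on the right are $O(\|s_k\|^2)$. Since the step is rejected and $\|C_k+J_ks_k\|\le c_k$,

$$
(1-\eta_1)\,pred_k<pred_k-ared_k=O\big(\|s_k\|^2+\rho_kc_k\|s_k\|^2+\rho_k\|s_k\|^4\big).
$$

Because $S_k$ and $W_k$ are bounded, in both approaches $\|s_k\|=O(N_k(v_k))=O(\delta_{k+1})$. Together with $\delta_{k+1}\le\Delta$, this yields (8). □

The next lemma removes the radius from (4).

**LEMMA 4.2.** *There is a constant $\gamma>0$ such that $A_k\ge\gamma c_k^2$ for all $k$.*

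*Proof.* By (4), it suffices to show that $c_k=O(\delta_k)$. This is clear at the start and after an accepted step, because the radius is then at least $\min\{\delta_0,\delta_{min}\}$.

Suppose that $s_k$ is rejected. Then $c_{k+1}=c_k$ and $t:=\delta_{k+1}\le\delta_k$. If $c_k\le t$, there is nothing to prove. Otherwise (4), (7), and (8) give

$$
\tfrac12\rho_k\kappa_2\min\{\kappa_3,r\}\,c_kt\ \le\ pred_k\ \le\ K_1\rho_kt^2(1+c_k+t).
$$

Cancel $\rho_kt$. Since $1+c_k+t$ is bounded, we obtain $c_{k+1}=O(\delta_{k+1})$. □

We now compare the two scaled gradients. The matrix $D(u_k,z)$ is discontinuous in $z$, but the product $D(u_k,z)z$ is not. Its $i$th component is a function of $z_i$ alone that vanishes at zero and is linear on each half-line, with uniformly bounded slopes. The product is therefore Lipschitz continuous in $z$, uniformly in $k$. By (3),

$$
\|\bar D_k\bar g_k-D_kg_k\|=O(\|\bar g_k-g_k\|)=O(c_k). \tag{9}
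$$

**LEMMA 4.3.** *If $\chi_k\ge\epsilon>0$ for all $k$, then there are constants $\kappa,K_2>0$ such that*

$$
P_k\ge\kappa\delta_k-K_2c_k\quad\text{for all }k. \tag{10}
$$

*Proof.* Let $h=\bar D_k\bar g_k$. By (9), $\|h\|\ge\epsilon-O(c_k)$. For a constant $\omega\in(0,\sigma/\Delta]$, consider the following multiple of $\bar D_k^2\bar g_k$:

$$
v=-t\,\bar D_kh/\|h\|,\qquad t=\omega\delta_k\le\sigma ,
$$

with $v=0$ if $h=0$.

We have $v_i(\bar g_k)_i\le0$ and $|v_i|\le\sigma(\bar D_k)_{ii}$, and $v_i=0$ when $(\bar g_k)_i=0$. By (2), $v$ satisfies the bounds $\sigma_k(a-u_k)\le v\le\sigma_k(b-u_k)$. Moreover, $\|S_k^{-1}v\|$ and $\|W_kv\|$ are $O(\omega\delta_k)$. Thus $N_k(v)\le\max\{1,O(\omega)\}\delta_k$ in the decoupled approach, and $N_k(v)\le(r+O(\omega))\delta_k$ with $r<1$ in the coupled approach. So $v$ is admissible for all $k$ once $\omega$ is small enough.

By (5),

$$
T_k(v)\ \ge\ t\|h\|-O(t^2)\ \ge\ t\big(\epsilon-O(\omega\Delta)\big)-O(c_k).
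$$

Fix $\omega$ so small that, in addition, the bracket is at least $\epsilon/2$. Then (6) gives $T_k(v_k)\ge\frac12\beta\epsilon\omega\,\delta_k-O(c_k)$. Finally,

$$
P_k-T_k(v_k)=q_k(0)-q_k(s_k^{\mathsf n})-(\lambda_k^+-\lambda_k)^T(C_k+J_ks_k),
$$

and this is $O(c_k)$ by (3) and $\|C_k+J_ks_k\|\le c_k$. Hence (10) holds with $\kappa=\frac12\beta\epsilon\omega$. □

The following theorem contains Theorems 6.1 and 6.2 of [3].

**THEOREM 4.1.** *Under A.1–A.7, every infinite run of Algorithm 3.1, in the decoupled or the coupled approach, satisfies*

$$
\liminf_{k\to\infty}\big(\|D_kW_k^T\nabla f_k\|+\|C_k\|\big)=0
\quad\text{and}\quad
\liminf_{k\to\infty}\big(\|\bar D_k\bar g_k\|+\|C_k\|\big)=0 .
$$

*In particular, the algorithm stops after finitely many iterations if $\epsilon_{tol}>0$.*

*Proof.* By (9), the first limit implies the second. Suppose that the first fails. Every $\chi_k$ is positive, so $\inf_k\chi_k>0$ and Lemma 4.3 applies. Define

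$$
\theta=\frac{\kappa}{2K_2},\qquad R=\rho_{-1}+\mu+\frac{2K_2}{\gamma\theta},
$$

and then fix $\tau$ with

$$
0<\tau<\min\Big\{1,\ \delta_0,\ \delta_{min},\ \frac{\kappa}{2K_1(1+R\theta+R)}\Big\}. \tag{11}
$$

Call the index $k$ *good* if $c_k\ge\theta\tau$ or $\delta_k\ge\tau$. A good index falls into one of two cases.

**(i)** $c_k\ge\theta\tau$. Then (7) and Lemma 4.2 give $pred_k\ge\frac12\gamma\theta^2\tau^2$. If the penalty parameter is raised, (10) and Lemma 4.2 give

$$
\rho_k=\mu-\frac{2P_k}{A_k}\le\mu+\frac{2K_2}{\gamma c_k}\le\frac R\tau .
$$

**(ii)** $c_k<\theta\tau$ and $\delta_k\ge\tau$. Then (10) gives $P_k\ge\frac12\kappa\tau$. Hence the penalty parameter is not raised, and $pred_k\ge\frac12\kappa\tau$.

Since $\rho_{-1}\le R/\tau$, it follows that $\rho_k\le R/\tau$ whenever $0,\dots,k$ are all good.

*Every index is good.* Index $0$ is good by (11). Suppose that $0,\dots,k$ are good and $k+1$ is not. Then $\delta_{k+1}<\tau<\delta_{min}$, so $s_k$ was rejected and $c_k=c_{k+1}<\theta\tau$. Thus $k$ is in case (ii), and (8) yields

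$$
\tfrac12\kappa\tau\ \le\ pred_k\ \le\ K_1\tau^2\Big(1+\frac R\tau\,\theta\tau+\frac R\tau\,\tau\Big)=K_1\tau^2(1+R\theta+R).
$$

This contradicts (11), and the induction is complete.

Consequently $\{\rho_k\}$ is bounded, and $pred_k\ge p:=\frac12\min\{\gamma\theta^2\tau^2,\kappa\tau\}$ for all $k$. Each raise adds more than $\mu$, so $\rho_k$ eventually equals a constant $\rho$. From then on, $L(x_k,\lambda_k;\rho)$ is unchanged by a rejection and falls by at least $\eta_1p$ at an acceptance. This sequence is bounded below by A.4 and A.5, so only finitely many steps are accepted. Therefore $\delta_k\to0$, and (8) gives $pred_k\to0$. This contradicts $pred_k\ge p$. □

**REMARK 4.1.** The proof uses only that the two possible values of $D(u_k,z)_{ii}$ are positive, bounded, and no larger than the distance to the corresponding bound. It therefore applies unchanged to the scaling truncated at one that is used in the computations of [3].

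## 5. An example on multiplier estimates.

We show that Theorem 4.1 fails if Step 6 is changed to keep the trial multiplier, that is, to set $\lambda_{k+1}=\lambda_k^+$ after a rejection.

Take scalar $y$ and $u$, no bounds, and

$$
f(y,u)=u^2,\qquad C(y,u)=\tfrac12(5y-y^3),\qquad \Omega=(-\tfrac54,\tfrac54)\times(-5,5).
$$

Use the decoupled approach with $H_k=0$, $S_k=1$, $r=\kappa_1=\kappa_2=\kappa_3=\rho_{-1}=1$, $\alpha_1=\frac12$, $\eta_1=\frac14$, and $\delta_0=\delta_{min}=\delta_{max}=4$. At the points $(\pm1,0)$ we have $C=\pm2$, $C_y=1$, and $T_k\equiv0$. There the Newton step $s_k^{\mathsf n}=(\mp2,0)$ satisfies (3) and (4) whenever $\delta_k\ge2$, and every admissible $v_k$ satisfies (6).

Start from $x_0=(1,0)$ and $\lambda_0=0$.

- Choose $s_0=(-2,4)$ and $\lambda_0^+=2$. Then $P_0=0$, $\rho_0=1$, $pred_0=4$, and $ared_0=-12$. The step is rejected and $\delta_1=2$. The modified rule sets $\lambda_1=2$.
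- Choose $s_1=(-2,0)$ and $\lambda_1^+=0$. Then $P_1=4$, $\rho_1=1$, $pred_1=8$, and $ared_1=4$. The step is accepted, giving $x_2=(-1,0)$, $\lambda_2=0$, and $\delta_2=4$.

By the symmetry $(y,\lambda)\mapsto(-y,-\lambda)$, these two iterations can be repeated forever with alternating signs. Assumptions A.1–A.7 hold, and yet $\|C_k\|=2$ for every $k$.

## 6. Conclusions.

Under A.1–A.7, the first-order convergence theorem of [3] follows from three elementary lemmas and one induction. The trust-region shape and the affine scaling enter only through the estimates in the lemmas. The induction needs no separate treatment of infeasible limits, no prior bound on the penalty parameter, and no tracking of the successive trial steps at a given iterate.
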